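# The Intrinsic Metric of Conditional Wasserstein Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamical conditional optimal transport uses triangular vector fields, which keep the conditioning variable at rest. We ask what happens if only the *law* $\mu$ of that variable must stay fixed. The resulting distance is the length metric induced by $W_p$ on the conditional Wasserstein space, and we show that it is governed by the Sobolev space $W^{1,q}(\mu)$, where $1/p+1/q=1$. It equals the conditional Wasserstein distance if and only if the Sobolev energy vanishes identically. It induces the ordinary Wasserstein topology if and only if $\mu$ satisfies Rellich's theorem. For doubling $\mu$, it is comparable to $W_p$ if and only if $\mu$ satisfies a Poincaré inequality. The main tool is a static formula which determines the least action of a generalized incompressible flow up to absolute constants, for every $\mu$ and in every dimension.

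## 1 Introduction

Kerrigan, Migliorini and Smyth [2024] study the space $\mathbb P_p^\mu$ of joint laws of an observation $y$ and an unknown $u$ in which $y$ has a prescribed law $\mu$. They show that the conditional Wasserstein distance $W_p^\mu$ is given by the least kinetic energy of a *triangular* flow, that is, one with no velocity in the $y$ direction. They motivate this restriction by the fact that all measures in the space share the marginal $\mu$.

A flow can nevertheless preserve $\mu$ while moving individual observations, as when one stirs an incompressible fluid. **How much of conditional transport survives if triangularity is replaced by the marginal constraint alone?** Equivalently, what is the length $D_p^\mu(\eta,\nu)$ of a shortest Wasserstein path from $\eta$ to $\nu$ inside $\mathbb P_p^\mu$? One always has $W_p\le D_p^\mu\le W_p^\mu$, and we determine when each extreme describes $D_p^\mu$. We make three contributions.

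1. In Section 4, we show that $D_p^\mu$ agrees with a static congested transport cost up to the factors $1/3$ and $9$. The proof turns a flow of bounded compression into an exactly incompressible one with the same endpoints. It needs no regularity of $\mu$.
2. In Section 5, we identify the convergent sequences of $D_p^\mu$ for every $\mu$ and prove the three equivalences in the abstract. The last of them shows that, among doubling measures, the linear Shnirelman inequality for generalized flows *characterizes* the Poincaré inequality.
3. In Section 6, we give examples of each regime. For any continuous density on $\mathbb R^d$, the marginal constraint gives only the unconditional topology. Yet some bounded densities, positive almost everywhere on an interval, force triangularity.

## 2 Related Work

**Conditional Optimal Transport.** Versions of $W_p^\mu$ appear in Gigli [2008], Kloeckner [2018] and Peszek and Poyato [2022]. Dynamical descriptions are given by Kerrigan et al. [2024], Barboni et al. [2024] and Chemseddine et al. [2024]. In these distances $y$ does not move.

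**Submanifolds of Wasserstein Space.** Conforti, Lacker and Pal [2023] introduced the induced length metric on the set of couplings of two measures. It is studied further by Chaintron and Lacker [2025] and Chaintron and Picco [2026]. Izosimov and Khesin [2022] treat the related metric on smooth multiphase densities. We know of no earlier characterization of the marginals for which such a metric is topologically or metrically equivalent to the ambient one.

**Incompressible Flows.** Generalized flows are due to Brenier [1989]; see also Ambrosio and Figalli [2009]. Shnirelman [1994] bounded the geodesic distance between volume-preserving diffeomorphisms of a cube by a power of their $L^2$ distance. Baradat [2018] proved that the least action on $\mathbb T^d$ is $1/(d+3)$-Hölder in the endpoint law.

The closest work to our Section 4 is that of Schiffer and Zizza [2024, 2026], who obtain Shnirelman's inequality with exponent one on cubes. We borrow their picture of mass moving through pipes at a speed adapted to the available room. Their flows are deterministic, which ours are not. Our construction, on the other hand, works for arbitrary measures and is always optimal up to an absolute constant.

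**Sobolev Spaces and Curves.** Traffic intensities come from congested transport [Carlier et al., 2008]. Their duality with Sobolev energies is developed by Ambrosio, Di Marino and Savaré [2015] and Savaré [2019]. Links between Poincaré inequalities and families of curves are classical [Heinonen et al., 2015; Lott and Villani, 2007]. Producing such families by a minimax argument is an idea used by Durand-Cartagena et al. [2021].

## 3 Background and Notation

Let $Y$ and $U\ne\{0\}$ be separable Hilbert spaces. Fix $1<p<\infty$, $q=p/(p-1)$, and a probability measure $\mu$ on $Y$ with finite $p$th moment and support $X$. We write $\|\cdot\|_r$ for the norm of $L^r(\mu)$ and $\Pi(\cdot,\cdot)$ for sets of couplings.

The space $\mathbb P_p^\mu$ consists of the probability measures on $Y\times U$ with finite $p$th moment and $Y$-marginal $\mu$. With $\eta^y$ denoting conditional laws,
$$W_p^\mu(\eta,\nu)^p=\int W_p^p(\eta^y,\nu^y)\,d\mu(y).$$
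This is a geodesic metric and $W_p\le W_p^\mu$ [Kerrigan et al., 2024, Section 4].

A *finite-energy solution* is a narrowly continuous distributional solution of $\partial_t\gamma_t+\operatorname{div}(v_t\gamma_t)=0$ with $\int_0^1\|v_t\|^p_{L^p(\gamma_t)}dt<\infty$.

**Fact 1** ([Ambrosio et al., 2005, Theorems 8.2.1 and 8.3.1]; [Ambrosio and Trevisan, 2014, Theorem 7.1]). *A curve in Wasserstein space is absolutely continuous with $p$-integrable speed if and only if it is a finite-energy solution for some $v$. Its speed is then the least possible value of $\|v_t\|_{L^p(\gamma_t)}$. For every finite-energy solution there is a random absolutely continuous curve with $Z_t\sim\gamma_t$ and $\dot Z_t=v_t(Z_t)$.*

### 3.1 Plans

A *plan* is a finite Borel measure $Q$ on absolutely continuous curves $\omega:[0,1]\to Y$. We write $Q_t$ for its time marginals, $\bar Q=\int_0^1Q_t\,dt$ for their average, and $\ell(\omega)$ for length. Its *energy* $\mathcal E(Q)$ and *traffic intensity* $i_Q$ are defined by
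$$\mathcal E(Q)=\iint_0^1|\dot\omega_t|^p\,dt\,dQ,\qquad \int g\,i_Q\,d\mu=\int\Big(\int_\omega g\Big)dQ\quad\text{for Borel } g\ge0,$$
where $\int_\omega$ is integration in arc length. If no such density exists, we set $\|i_Q\|_p=\infty$.

A *test plan* is a probability plan of finite energy with $Q_t\le K\mu$ for some $K$ and all $t$. It is an *incompressible flow* if $Q_t=\mu$ for all $t$. Hölder's inequality gives, for test plans,
$$\|i_Q\|_p\le K^{1/q}\mathcal E(Q)^{1/p},\qquad \int\ell^p\,dQ\le\mathcal E(Q).\tag{1}$$

### 3.2 Sobolev Functions

For a Lipschitz function let $\operatorname{lip}f(y)=\limsup_{y'\to y}|f(y')-f(y)|/|y'-y|$. The Sobolev seminorm of $f\in L^q(\mu)$ is
$$[f]=\inf\Big\{\liminf_n\|\operatorname{lip}f_n\|_q:\ f_n\text{ Lipschitz},\ f_n\to f\text{ in }L^q(\mu)\Big\}.$$
Write $\Delta f=f(\omega_1)-f(\omega_0)$. Call a plan *admissible* if $i_Q\in L^p(\mu)$ and $Q_0+Q_1\le K\mu$ for some $K$. Passing to the limit from Lipschitz functions gives, for admissible $Q$ and $[f]<\infty$,
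$$\int|\Delta f|\,dQ\le[f]\,\|i_Q\|_p.\tag{2}$$

**Fact 2** [Ambrosio et al., 2013]. *Let $f,G\in L^q(\mu)$ with $G\ge0$. If $|\Delta f|\le\int_\omega G$ almost surely under every test plan, then $[f]\le\|G\|_q$.*

A Borel function $g\geq 0$ is an *upper gradient* of $f:X\to\mathbb R$ if $|\Delta f|\le\int_\omega g$ for every curve in $X$. The measure $\mu$ is *doubling* if $\mu(2B)\le C\mu(B)$ for all balls centered in $X$. It satisfies the *$q$-Poincaré inequality* if there are $C,\lambda$ such that
$$\inf_{m\in\mathbb R}\frac1{\mu(B)}\int_B|f-m|\,d\mu\le Cr\Big(\frac1{\mu(B)}\int_{\lambda B}g^q\,d\mu\Big)^{1/q}\tag{3}$$
for all such balls, of radius $r$, and all integrable Borel $f$ with upper gradient $g$. Let $M$ be the centered maximal operator of $\mu$.

**Fact 3** ([Keith and Zhong, 2008]; [Heinonen et al., 2015, Chapters 3, 8 and 12]). *Suppose $\mu$ is doubling and satisfies (3). Then any $x,x'\in X$ are joined in $X$ by a curve of length at most $C|x-x'|$. The operator $M$ is bounded on $L^r(\mu)$ for $r>1$. There are $s\in[1,q)$ and $C_1>0$ such that every continuous $f$ with upper gradient $g$ satisfies*
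$$|f(x)-f(x')|\le C_1|x-x'|\big((Mg^s)^{1/s}(x)+(Mg^s)^{1/s}(x')\big)\qquad\text{for all }x,x'\in X.\tag{4}$$

## 4 A Static Formula for the Intrinsic Distance

**Definition 1** (Intrinsic Distance). For $\eta,\nu\in\mathbb P_p^\mu$, let $D_p^\mu(\eta,\nu)$ be the infimum of the $W_p$-lengths of curves in $\mathbb P_p^\mu$ from $\eta$ to $\nu$.

The geodesics of $W_p^\mu$ are competitors, so $D_p^\mu$ is a finite metric and $W_p\le D_p^\mu\le W_p^\mu$. By Fact 1,
$$D_p^\mu(\eta,\nu)^p=\inf\Big\{\int_0^1\|v_t\|^p_{L^p(\gamma_t)}dt:\ \gamma_0=\eta,\ \gamma_1=\nu,\ \gamma_t\in\mathbb P_p^\mu\Big\},\tag{5}$$
where the infimum is over finite-energy solutions. Restricting (5) to triangular fields gives $(W_p^\mu)^p$, by the conditional Benamou–Brenier theorem [Kerrigan et al., 2024, Section 5]. In terms of random curves $Z=(Y_t,U_t)$,
$$D_p^\mu(\eta,\nu)^p=\inf\Big\{\mathbb E\int_0^1|\dot Z_t|^p\,dt:\ Z_0\sim\eta,\ Z_1\sim\nu,\ Y_t\sim\mu\text{ for all }t\Big\}.\tag{6}$$

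**Example: Gaussian Measures.** Kerrigan et al. compare the standard Gaussian $\eta$ on $\mathbb R^2$ with a centered Gaussian $\nu$ having unit variances. If the correlation of $\nu$ is $\sin\alpha$, with $0<\alpha<\pi/2$, the three distances between them are distinct:
$$W_2^2=4-4\cos\tfrac\alpha2\ <\ (D_2^\mu)^2=\min_{0\le\beta\le\alpha}\big\{(\alpha-\beta)^2+2-2\cos\beta\big\}\ <\ (W_2^\mu)^2=2-2\cos\alpha.$$
The computation is in Appendix A.

**Removing Compression.** The constraint in (6) is an equality at every time. Our first result shows that a one-sided bound on the time average is nearly as good.

**Proposition 1** (Exact Incompressibility). *Let $Q$ be a plan of finite energy with $Q_0=Q_1=\mu$ and $\bar Q\le(N-1)\mu$, where $N\ge2$ is an integer. There is an incompressible flow with the same joint law of endpoints and with energy $3^pN^{p-1}\mathcal E(Q)$.*

For $\kappa\in\Pi(\mu,\mu)$, define
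$$A(\kappa)=\inf_{Q\text{ incompressible}}\mathcal E(Q)^{1/p},\qquad S(\kappa)=\inf_{Q\text{ any plan}}\Big(\|i_Q\|_p^p+\int\ell^p\,dQ\Big)^{1/p},$$
where in both cases $Q$ has endpoint law $\kappa$. Up to normalization, $A^p$ is Brenier's least action. The quantity $S$ involves neither a time parametrization nor a constraint on intermediate marginals.

**Theorem 1** (Static Formula). *For every $\mu$ the following hold.*

*(a) $\frac12S(\kappa)\le A(\kappa)\le9S(\kappa)$ for all $\kappa\in\Pi(\mu,\mu)$.*

*(b) For $\gamma\in\Pi(\eta,\nu)$ let $\kappa_\gamma$ be the law of $(y_0,y_1)$, and put*
$$T(\eta,\nu)=\inf_{\gamma\in\Pi(\eta,\nu)}\big\{S(\kappa_\gamma)+\|u_1-u_0\|_{L^p(\gamma)}\big\}.$$
*Then $\frac13T\le D_p^\mu\le9T$.*

In particular, Brenier's problem has a competitor of finite action exactly when $S(\kappa)<\infty$. The proof of (a) uses only that $Y$ is a complete separable metric space.

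## 5 Between Conditional and Unconditional Transport

**Convergent Sequences.** For $h\in L^1(\mu)$, define
$$\|h\|_*=\sup_{f\in\mathcal B}\int fh\,d\mu,\qquad \mathcal B=\{f:\ |f|\le1,\ [f]\le1\}.$$
This is a negative Sobolev norm, of the kind used to quantify mixing [Mathew et al., 2005]. Write $\eta^\bullet(\phi)$ for the function $y\mapsto\int\phi\,d\eta^y$.

**Theorem 2** (Topology of $D_p^\mu$). *For every $\mu$, we have $D_p^\mu(\eta_n,\eta)\to0$ if and only if $W_p(\eta_n,\eta)\to0$ and $\|\eta_n^\bullet(\phi)-\eta^\bullet(\phi)\|_*\to0$ for every bounded Lipschitz $\phi:U\to\mathbb R$.*

Thus $D_p^\mu$ sees conditional laws through their averages against functions in $\mathcal B$. The next two results treat the cases where $\mathcal B$ is as large as possible and where it is precompact.

**Theorem 3** (When Triangularity Is Automatic). *The following are equivalent.*

*(a) $D_p^\mu=W_p^\mu$.*

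*(b) $D_p^\mu$ and $W_p^\mu$ induce the same topology.*

*(c) $[f]=0$ for every $f\in L^q(\mu)$.*

*(d) For every finite-energy solution in $\mathbb P_p^\mu$, the $Y$-component of $v_t$ vanishes $\gamma_t\,dt$-almost everywhere.*

**Theorem 4** (When Conditioning Is Lost). *The metrics $D_p^\mu$ and $W_p$ induce the same topology on $\mathbb P_p^\mu$ if and only if $\mathcal B$ is precompact in $L^1(\mu)$.*

**Bi-Lipschitz Equivalence.** The quantitative counterpart of Theorem 4 replaces Rellich compactness by a Poincaré inequality.

**Theorem 5** (Shnirelman and Poincaré Inequalities). *Consider the following statements.*

*(a) There is $C$ such that $A(\kappa)\le C\|y_1-y_0\|_{L^p(\kappa)}$ for all $\kappa\in\Pi(\mu,\mu)$.*

*(b) There is $C$ such that $D_p^\mu\le CW_p$ on $\mathbb P_p^\mu$.*

*(c) The measure $\mu$ satisfies the $q$-Poincaré inequality.*

*Then (a) $\Rightarrow$ (b) $\Rightarrow$ (c) for every $\mu$. If $\mu$ is doubling, all three are equivalent.*

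The doubling and Poincaré conditions hold, for example, for normalized volume on a bounded connected Lipschitz domain or on a compact connected submanifold.

**Corollary 1.** *Let $\mu$ be doubling and satisfy the $q$-Poincaré inequality.*

*(a) The function $A$ is Lipschitz on $(\Pi(\mu,\mu),W_p)$.*

*(b) If a probability measure $\mu'$ on $U$ has the same two properties, the length metric induced by $W_p$ on $\Pi(\mu,\mu')$ is bi-Lipschitz equivalent to $W_p$.*

On the flat torus, (a) raises Baradat's exponent from $1/(d+3)$ to $1$. Part (b) concerns the metric of Conforti, Lacker and Pal.

## 6 Examples

**Noisy Inverse Problems.** Suppose $Y=\mathbb R^d$ and $\mu$ has a continuous density $w$, as it does under nondegenerate additive Gaussian noise. On each closed ball inside $\{w>0\}$, the set $\mathcal B$ is bounded in the classical space $W^{1,q}$. Rellich's theorem and the bound $|f|\le1$ make $\mathcal B$ precompact. By Theorem 4, whenever $\eta_n\to\eta$ in $W_p$, marginal-preserving flows of vanishing energy carry $\eta_n$ to $\eta$. This holds even if $W_p^\mu(\eta_n,\eta)$ stays bounded away from zero.

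**Function-Space Observations.** The same conclusion holds for $p=2$ and any Gaussian $\mu$ on a Hilbert space. Let $\lambda_j$ be the nonzero covariance eigenvalues. The Hermite coefficients of $f$ satisfy $\sum_{\mathbf n}(\sum_jn_j/\lambda_j)\hat f(\mathbf n)^2\le[f]^2$. Since the covariance is trace class, only finitely many weights lie below any given bound, so $\mathcal B$ is precompact.

**A Threshold.** Let $d\mu\propto|y|^a\,dy$ on $[-1,1]$, with $a\ge0$. This measure is doubling, and it satisfies the $q$-Poincaré inequality exactly in the Muckenhoupt range $a<q-1$ [Björn et al., 2006]. Hence $D_p^\mu$ and $W_p$ always induce the same topology, but are comparable exactly when $a<1/(p-1)$.

**A Rigid Density.** Following the type of construction in Di Marino and Speight [2015], enumerate the rationals in $[0,1]$ as $(r_k)$ and let $\mu=w\,dy$ on $[0,1]$, where
$$w(y)\propto\inf_k\min\{1,2^k|y-r_k|\}^{1/(p-1)}.$$
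By Borel–Cantelli, $w>0$ almost everywhere, while $w^{1-p}$ is integrable on no interval. If a test plan charged nonconstant curves, a mass $c>0$ of them would cross some interval $I$. Then $i_Qw\ge c$ almost everywhere on $I$, so $\|i_Q\|_p^p\ge c^p\int_Iw^{1-p}=\infty$, contradicting (1). Fact 2 with $G=0$ and Theorem 3 give $D_p^\mu=W_p^\mu$.

## 7 Conclusion

Fixing the law of the observation is equivalent to fixing the observation only when that law carries no Sobolev energy. In general, the distance it defines sees conditional distributions through a negative Sobolev norm. For the usual observation laws this gives the unconditional topology, so triangularity is an essential hypothesis in the conditional Benamou–Brenier theorem.

**Limitations.** The sufficiency part of Theorem 5 uses doubling, and we do not characterize bi-Lipschitz equivalence without it. We have not optimized the constants in Theorem 1 or treated $p=1$.

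## A The Intrinsic Distance for Gaussian Measures

Take a competitor in (6) and regard its coordinates as curves in $L^2$ of the underlying probability space. Let $\theta$ be the angle between $Y_0$ and $Y_1$, and $\beta$ the angle between $U_0$ and $U_1$. Since $Y_t$ stays on the unit sphere, the energy is at least $\theta^2+2-2\cos\beta$. The angle between $Y_t$ and $U_t$ is $\pi/2$ at time $0$ and $\pi/2-\alpha$ at time $1$. Hence $\theta+\beta\ge\alpha$, which gives the lower bound.

For $\theta=\alpha-\beta$, equality is attained by $Y_t=Y_0\cos t\theta+U_0\sin t\theta$, with $U_t$ moving linearly from $U_0$ to $Y_0\sin\beta+U_0\cos\beta$.

The unique minimizer solves $\beta+\sin\beta=\alpha$, so it lies in $(0,\alpha)$. Comparison with $\beta=\alpha$ gives $D_2^\mu<W_2^\mu$. The bound $\theta^2>2-2\cos\theta$ and concavity of the cosine on $[0,\alpha]$ give $W_2<D_2^\mu$. The values of $W_2$ and $W_2^\mu$ are those computed by Kerrigan et al.

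## B Proofs: Section 4

### B.1 Proof of Proposition 1

We move the mass in $N$ batches. Each batch borrows particles lying along its route and returns them to where it found them. Extend every curve to $\mathbb R$ by making it constant on $(-\infty,0]$ and on $[1,\infty)$.

**Step one: an exchange along one curve.** Let $\Lambda(r)=\operatorname{dist}(r,4\mathbb Z)$, which folds a circle onto $[0,2]$. Such folding maps were used by Shnirelman [1994]. Let $s$ be uniform on $[0,1]$ and let $\varepsilon$ be an independent uniform sign. Define two continuous, piecewise linear paths of unit speed:

| | $0\le t\le1$ | $1\le t\le3$ |
|---|---|---|
| passenger $a_t$ | $s-1+t$ | $\Lambda(s+\varepsilon(t-1))$ |

| | $0\le t<1$ | $1\le t\le3$ |
|---|---|---|
| resident $b_t$ | $s+t$ | $\Lambda(2-s+\varepsilon(t-1))$ |

The one exception to continuity is that $b_t$ jumps from $1+s$ to $2-s$ at $t=1$. Both values are at least $1$, so $\omega(b_t)$ is still continuous. Since $a_0\le0$ and $a_3=2-s\ge1$, the path $\omega(a_t)$ runs from $\omega_0$ to $\omega_1$. Since $b_0=b_3=s$, the path $\omega(b_t)$ starts and ends at $\omega_s$.

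For $t<1$, the laws of $a_t$ and $b_t$ add up to Lebesgue measure on $[t-1,t+1]$. For $t\ge1$, they add up to Lebesgue measure on $[0,2]$. Indeed, the laws of $s$ and $2-s$ add up to Lebesgue measure $dr$ on $[0,2]$, and $\Lambda(r+\varepsilon\tau)=\Lambda(\varepsilon r+\tau)$. The variable $\varepsilon r$ has constant density on a full period of $\Lambda$, so the image measure does not depend on $\tau$.

Now draw $\omega\sim Q$ independently of $(s,\varepsilon)$. The laws of $\omega(a_t)$ and $\omega(b_t)$ add up to $(1-t)Q_0+\bar Q+tQ_1$ for $t<1$, and to $\bar Q+Q_1$ afterwards. In both cases the sum is $\mu+\bar Q$. Both parameter intervals contain $[0,1]$, so the expected $p$th powers of the two speeds add up to $\mathcal E(Q)$ at almost every time.

**Step two: the batches.** Give a particle a curve $\omega\sim Q$ and an independent uniform index $J\in\{1,\dots,N\}$. We run $N$ rounds of duration $3$. At the start of round $k$, the particle is at $\omega_0$ if $J\ge k$ and at $\omega_1$ if $J<k$.

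If $J=k$, it follows the passenger path along $\omega$, with fresh $(s,\varepsilon)$. The positions of the remaining particles have distribution $\frac{N-1}N\mu$. Such a particle, located at $x$, becomes a resident with probability
$$\frac1{N-1}\frac{d\bar Q}{d\mu}(x)\le1.$$
In that case it draws $(\omega',s)$ from $Q\otimes ds$ conditioned on $\omega'_s=x$, draws a fresh sign, and follows the resident path along $\omega'$. Otherwise it stays at rest. Either way it ends the round at $x$.

The pairs $(\omega',s)$ of the residents have distribution $\frac1NQ\otimes ds$, as do those of the passengers. By step one, the law of the position at any time is
$$\tfrac1N(\mu+\bar Q)+\tfrac1N\big((N-1)\mu-\bar Q\big)=\mu.$$
The expected $p$th power of the speed is $\mathcal E(Q)/N$, and every particle travels from $\omega_0$ to $\omega_1$. Rescaling $[0,3N]$ to $[0,1]$ gives energy $(3N)^p\mathcal E(Q)/N$. ∎

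### B.2 Proof of Theorem 1

**Part (a).** The lower bound follows from (1). For the upper bound, let $Q$ be a plan with endpoint law $\kappa$ and finite static cost. Choose a finite Borel version $i$ of $i_Q$.

Traverse each nonconstant curve with speed $V=\max\{i(y),\ell(\omega)\}$ at the point $y$. The elapsed time is an absolutely continuous function of arc length with almost everywhere positive derivative, so its inverse is absolutely continuous. The trip takes time $\int_\omega1/V\le1$. Let the curve rest at its endpoint for the remaining time, and call the resulting plan $Q'$.

Almost every curve has zero length in $\{i=0\}$. The expected time spent moving in a Borel set $F$ is therefore
$$\int\Big(\int_\omega\frac{1_F}V\Big)dQ\le\int_{F\cap\{i>0\}}\frac1i\,i\,d\mu\le\mu(F).$$
The expected time spent resting in $F$ is at most $Q_1(F)=\mu(F)$. Thus $\bar Q'\le2\mu$. Moreover,
$$\mathcal E(Q')=\int\Big(\int_\omega V^{p-1}\Big)dQ\le\|i\|_p^p+\int\ell^p\,dQ.$$
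Proposition 1 with $N=3$ gives $A(\kappa)^p\le3^{2p-1}S(\kappa)^p$.

**Part (b).** Draw $(y_0,u_0,y_1,u_1)\sim\gamma$. Draw $(Y_t)$ from an incompressible flow with endpoint law $\kappa_\gamma$, conditioned on the endpoints $(y_0,y_1)$. Let $U_t=(1-t)u_0+tu_1$. By (6),
$$D_p^\mu(\eta,\nu)\le A(\kappa_\gamma)+\|u_1-u_0\|_{L^p(\gamma)}.\tag{7}$$
With (a), this gives $D_p^\mu\le9T$. Conversely, if a competitor in (6) has energy $E$, its endpoint law $\gamma$ satisfies $S(\kappa_\gamma)\le2E^{1/p}$ and $\|u_1-u_0\|_{L^p(\gamma)}\le E^{1/p}$. ∎

## C Proofs: Section 5

### C.1 Convergent Sequences

For an admissible plan, let $\partial Q$ be the density of $Q_1-Q_0$ with respect to $\mu$.

**Lemma 1** (Short Plans). *Suppose $|h|\le1$ and $\|h\|_*<\delta\le1$. There is a plan $Q$ with*
$$Q_0+Q_1\le\mu,\qquad \ell\le\sqrt\delta\quad Q\text{-a.e.},\qquad\|i_Q\|_p\le\delta,\qquad\|h-\partial Q\|_1\le5\sqrt\delta.$$

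*Proof.* **Step one: a converse to (2).** Suppose $f$ is bounded and $\int|\Delta f|\,dQ\le\|i_Q\|_p$ for all admissible $Q$. We claim that $[f]\le1$.

In $L^p(\mu)\times\mathbb R$, the convex cone of pairs $(i_Q,\int|\Delta f|\,dQ)$ misses the open convex cone $\{(j,r):r>\|j\|_p\}$. Take a continuous linear functional that is positive on the second cone and nonpositive on the first. It can be normalized to $(j,r)\mapsto r-\int Gj\,d\mu$, and then $\|G\|_q\le1$. Thus $\int|\Delta f|\,dQ\le\int(\int_\omega|G|)\,dQ$ for every admissible $Q$. Restrictions of test plans to Borel sets of curves are admissible, so Fact 2 proves the claim.

**Step two: duality.** On $L^1(\mu)$ define the sublinear functional
$$\mathcal N(k)=\inf_{Q\text{ admissible}}\big\{\|k-\partial Q\|_1+\|i_Q\|_p\big\}\le\|k\|_1.$$
By Hahn–Banach there is $f$ with $|f|\le1$ such that $\int fk\,d\mu\le\mathcal N(k)$ for all $k$, with equality at $k=h$. Taking $k=\partial Q$ gives $\int\Delta f\,dQ\le\|i_Q\|_p$.

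Reversing the curves on which $\Delta f<0$ preserves admissibility and traffic, so step one gives $f\in\mathcal B$. Hence $\mathcal N(h)\le\|h\|_*<\delta$. Choose an admissible $R$ such that $k=\partial R$ satisfies $\|h-k\|_1+\|i_R\|_p<\delta$.

**Step three: concatenation.** Write $R_0=a\mu$ and $R_1=b\mu$, so that $k=b-a$. Release particles with distribution $k^-\mu$. A particle at $x$ follows a curve drawn from $R$ conditioned to start at $x$. On arriving at $x'$, it repeats this with probability $(a\wedge b)(x')/b(x')$, and otherwise stops.

Let $R^j$ be the distribution of the $j$th legs. We claim that $\sum_{j\le n}R^j\le R$ for all $n$. For $n=1$ this follows from $k^-\le a$. If it holds for $n$, the starting points of the first $n+1$ legs have total density at most $k^-+a\wedge b=a$, which gives it for $n+1$.

Since $R$ is finite, almost every particle stops after finitely many legs. The concatenated paths form a plan $R'$ with $i_{R'}\le i_R$ and $R'_0=k^-\mu$. Also $R'_1\le(b-a\wedge b)\mu=k^+\mu$, and equality holds because the masses agree.

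**Step four: trimming.** Set
$$Q=1_{\{\ell\le\sqrt\delta\}}\min\{1,1/k^-(\omega_0)\}\min\{1,1/k^+(\omega_1)\}\,R'.$$
Then $Q_0+Q_1\le\min\{|k|,1\}\mu$. Since $\int\ell\,dR'=\|i_{R'}\|_1\le\delta$ and $|h|\le1$, the discarded mass is at most
$$\sqrt\delta+\int(|k|-1)^+d\mu\le\sqrt\delta+\delta.$$
Therefore $\|h-\partial Q\|_1\le\delta+2(\sqrt\delta+\delta)\le5\sqrt\delta$. ∎

**Proof of Theorem 2.** Let $f\in\mathcal B$. For any competitor in (6),
$$|\mathbb E[f(Y_1)\phi(U_1)-f(Y_0)\phi(U_0)]|\le\sup|\phi|\ \mathbb E|f(Y_1)-f(Y_0)|+\operatorname{Lip}(\phi)\,\mathbb E|U_1-U_0|.$$
By (1) and (2),
$$\|\nu^\bullet(\phi)-\eta^\bullet(\phi)\|_*\le(\sup|\phi|+\operatorname{Lip}\phi)\,D_p^\mu(\eta,\nu).$$
Together with $W_p\le D_p^\mu$, this proves necessity. We now prove sufficiency.

**Step one: finitely many values of $u$.** Fix $\epsilon>0$. Convergence in $W_p$ gives a compact $K\subset U$ such that $\int_{u\notin K}|u|^p\,d\zeta\le\epsilon^p$ for all $\zeta\in\{\eta,\eta_1,\eta_2,\dots\}$. Choose a Lipschitz partition of unity $\phi_1,\dots,\phi_m$ on $U$ and points $u_1=0,u_2,\dots,u_m$, such that $\phi_1$ vanishes on $K$ and $\phi_k$ is supported in $B(u_k,\epsilon)$ for $k\ge2$.

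Replacing $u$ by $u_k$ with probability $\phi_k(u)$ moves each $\zeta$ by at most $2\epsilon$ in $W_p^\mu$, and hence in $D_p^\mu$. It therefore suffices to treat
$$\eta_n=\sum_{k=1}^ma_n^k\mu\otimes\delta_{u_k},\qquad\eta=\sum_{k=1}^ma^k\mu\otimes\delta_{u_k},\qquad\|a_n^k-a^k\|_*\to0.$$

**Step two: a reversible kernel of small cost.** Fix $\delta\in(0,1]$. For large $n$, Lemma 1 provides plans $Q^k$ for the functions $h^k=a_n^k-a^k$. Let $\check Q^k$ be their time reversals and put
$$R=\frac1{2m}\sum_k(Q^k+\check Q^k).$$
Then $R_0=R_1\le\mu/2$. Adding constant curves with distribution $\mu-R_0$ gives a plan whose endpoint law $\kappa\in\Pi(\mu,\mu)$ is symmetric, with $S(\kappa)\le2\sqrt\delta$.

Let $P$ be the Markov operator of $\kappa$. It is self-adjoint on $L^2(\mu)$ and contracts $L^1(\mu)$. Its spectrum lies in $[0,1]$, because $2P-I$ is also Markov.

For $\zeta=\sum_kb^k\mu\otimes\delta_{u_k}\in\mathbb P_p^\mu$, moving $y$ by this kernel and leaving $u$ fixed produces $P\zeta:=\sum_k(Pb^k)\mu\otimes\delta_{u_k}$. By Theorem 1,
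$$D_p^\mu(\zeta,P\zeta)\le18\sqrt\delta.\tag{8}$$

**Step three: the kernel damps every $h^k$.** For $F\in L^2(\mu)$,
$$\langle F,(I-P)F\rangle=\frac1{2m}\sum_k\int|\Delta F|^2\,dQ^k.$$
Let $|f|\le1$ and $N\ge1$. Each $Q^k$ has mass at most one, and $x^{2N}(1-x)\le1/(2N)$ on $[0,1]$. By Cauchy–Schwarz,
$$\langle f,P^N\partial Q^k\rangle=\int\Delta(P^Nf)\,dQ^k\le\big(2m\langle f,P^{2N}(I-P)f\rangle\big)^{1/2}\le\sqrt{m/N}.$$
Thus $\|P^Nh^k\|_1\le\sqrt{m/N}+5\sqrt\delta$.

With $L=\max_{j,k}|u_j-u_k|$, we have $W_p^\mu(P^N\eta_n,P^N\eta)^p\le L^p\sum_k\|P^Nh^k\|_1$. Applying (8) $N$ times to each of $\eta_n$ and $\eta$ gives
$$\limsup_nD_p^\mu(\eta_n,\eta)\le36N\sqrt\delta+Lm^{1/p}\big(\sqrt{m/N}+5\sqrt\delta\big)^{1/p}.$$
Let $\delta\to0$ and then $N\to\infty$. ∎

### C.2 The Two Extreme Topologies

Fix a unit vector $e\in U$. For $|h|\le\frac12$ put
$$\zeta_h=(\tfrac12+h)\mu\otimes\delta_e+(\tfrac12-h)\mu\otimes\delta_0.$$
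Then $\zeta_{h_n}\to\zeta_0$ holds

- in $W_p^\mu$ exactly when $\|h_n\|_1\to0$;
- in $W_p$ exactly when $h_n\to0$ weak-$*$ in $L^\infty(\mu)$;
- in $D_p^\mu$ exactly when $\|h_n\|_*\to0$.

The last statement follows from Theorem 2. Here $\|h_n\|_*\to0$ implies weak-$*$ convergence because bounded Lipschitz functions are dense in $L^1(\mu)$.

**Proof of Theorem 3.** The implication (a) $\Rightarrow$ (b) is trivial. The implication (d) $\Rightarrow$ (a) follows from (5) and the conditional Benamou–Brenier theorem.

**(c) $\Rightarrow$ (d).** Represent the solution by a random curve $(Y_t,U_t)$ as in Fact 1. The law of $(Y_t)$ is an incompressible flow. Applying (2) to its restriction to $[s,t]$ gives $f(Y_s)=f(Y_t)$ almost surely, for every bounded Lipschitz $f$. Using rational times and a countable separating family of such functions, we find that $(Y_t)$ is almost surely constant. Since $\dot Z_t=v_t(Z_t)$, this is (d).

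**(b) $\Rightarrow$ (c).** Suppose (c) fails. By Fact 2 with $G=0$, some test plan $Q$, with $Q_t\le K\mu$, charges nonconstant curves. By Fubini there is $s\in(0,1)$ at which $\dot\omega_s$ exists and is nonzero with probability $c>0$. Hence $\liminf_{t\downarrow s}Q(\omega_t\ne\omega_s)\ge c$.

For each $t>s$ there is a Borel function $f_t:Y\to\{\pm1\}$ with
$$\int|f_t(\omega_t)-f_t(\omega_s)|\,dQ\ge\tfrac12Q(\omega_t\ne\omega_s).$$
Indeed, this holds on average if independent signs are assigned to the cells of a sufficiently fine countable partition of $Y$. Define
$$h_t\mu=\frac1{4K}\int\operatorname{sgn}\big(f_t(\omega_t)-f_t(\omega_s)\big)(\delta_{\omega_t}-\delta_{\omega_s})\,dQ.$$
Then $|h_t|\le\frac12$, and testing against $f_t$ gives $\liminf_{t\downarrow s}\|h_t\|_1\ge c/(8K)$.

By Hölder's inequality, the restriction of $Q$ to $[s,t]$ has traffic of norm at most $(K(t-s))^{1/q}\mathcal E(Q)^{1/p}$. So (2) gives $\|h_t\|_*\to0$. Thus $\zeta_{h_t}\to\zeta_0$ in $D_p^\mu$ but not in $W_p^\mu$. ∎

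**Proof of Theorem 4.** Suppose $\mathcal B$ is precompact and $W_p(\eta_n,\eta)\to0$. For bounded Lipschitz $\phi$, the functions $h_n=\eta_n^\bullet(\phi)-\eta^\bullet(\phi)$ are uniformly bounded, and $\int fh_n\,d\mu\to0$ for bounded continuous $f$. This convergence extends to all $f\in L^1(\mu)$, uniformly on precompact sets. Hence $\|h_n\|_*\to0$, and Theorem 2 applies.

If $\mathcal B$ is not precompact, there are $f_n\in\mathcal B$ converging weak-$*$ to some $f$ with $\inf_n\|f_n-f\|_2>0$. Then $h_n=(f_n-f)/4$ tends to zero weak-$*$, while
$$\|h_n\|_*\ge\int f_nh_n\,d\mu=\tfrac14\|f_n-f\|_2^2+o(1).$$
So $\zeta_{h_n}\to\zeta_0$ in $W_p$ but not in $D_p^\mu$. ∎

### C.3 Bi-Lipschitz Equivalence

**Proof of Theorem 5.** For (a) $\Rightarrow$ (b), apply (7) to an optimal coupling.

**(b) $\Rightarrow$ (c).** Let $B,r,f,g$ be as in (3), let $m$ be a median of $f$ on $B$, and let $t>0$. Let $\alpha$ be the restriction of $\mu$ to $B\cap\{f\ge m+t\}$, and suppose its mass $a$ is positive. Since $a\le\mu(B)/2$, there is a measure $\beta\le\mu$ of mass $a$ concentrated on $B\cap\{f\le m\}$. For $u\in U\setminus\{0\}$ put
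$$\eta=\alpha\otimes\delta_u+(\mu-\alpha)\otimes\delta_0,\qquad\nu=\beta\otimes\delta_u+(\mu-\beta)\otimes\delta_0.$$
Exchanging $\alpha$ and $\beta$ shows that $W_p^p(\eta,\nu)\le2a(2r)^p$. By (b), there is a competitor in (6) with energy at most $E=3a(2Cr)^p$. This bound does not depend on $u$.

Choose $u$ with $E/|u|^p\le a/4$. Markov's inequality gives
$$\Pr(U_1\ne U_0)\le a/4,\qquad\Pr\big(\ell(Y_\cdot)\ge24Cr\big)\le a/4.$$
Put $\lambda=1+24C$. With probability at least $a/2$, we have $U_0=U_1=u$ and the curve $(Y_t)$ runs from $\{f\ge m+t\}$ to $\{f\le m\}$ inside $X\cap\lambda B$. By (1),
$$\frac{ta}2\le\mathbb E\int_{Y_\cdot}g1_{\lambda B}\le E^{1/p}\|g1_{\lambda B}\|_q.$$
Hence $a\le(H/t)^q$, where $H=12Cr\|g1_{\lambda B}\|_q$. The same argument applies to $-f$. Therefore
$$\int_B|f-m|\,d\mu\le\int_0^\infty\min\{\mu(B),2(H/t)^q\}\,dt\le2pH\mu(B)^{1/p},$$
which is (3).

**(c) $\Rightarrow$ (a) for doubling $\mu$.** The support $X$ is bounded. Otherwise, take $x_n\in X$ with $R_n=|x_n-x_0|\to\infty$. Doubling bounds $\mu(B(x_n,R_n/2))$ below by a fixed multiple of $\mu(B(x_0,R_n))$, which is impossible for a finite measure. Being also closed and doubling, $X$ is compact.

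**Step one: one curve for each weight.** Let $g\in C(X)$ be nonnegative and not identically zero, and put $G=(Mg^s)^{1/s}>0$. Fix $x\ne x'$ in $X$ and let $c=G(x)+G(x')$. Define $f(z)$ as the infimum of $\int_\omega(g+c)$ over curves in $X$ from $x$ to $z$.

By Fact 3, $f$ is finite and Lipschitz, and $g+c$ is an upper gradient of $f$. Since $(M(g+c)^s)^{1/s}\le G+c$, inequality (4) gives $f(x')\le3C_1c|x-x'|$. With $L=4C_1$, there is thus a curve in $X$ from $x$ to $x'$ satisfying
$$\ell(\omega)\le L|x-x'|,\qquad\int_\omega g\le L|x-x'|\,(G(x)+G(x')).\tag{9}$$
For $x=x'$ the constant curve satisfies (9).

**Step two: one plan for all weights.** Let $\Gamma$ be the set of curves in $X$ with Lipschitz constant at most $L|\omega_1-\omega_0|$. It is compact by Arzelà–Ascoli. The set $\mathcal Q$ of probability measures on $\Gamma$ with endpoint law $\kappa$ is convex and narrowly compact.

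For each $g$, the curves in $\Gamma$ satisfying (9) form a Borel set. By step one and constant-speed reparametrization, this set joins every pair of points of $X$. The Jankov–von Neumann selection theorem therefore gives $Q^g\in\mathcal Q$ concentrated on it. By Hölder's inequality and the boundedness of $M$ on $L^{q/s}(\mu)$,
$$\int\Big(\int_\omega g\Big)dQ^g\le2L\|y_1-y_0\|_{L^p(\kappa)}\|G\|_q\le C_2\|y_1-y_0\|_{L^p(\kappa)}\|g\|_q.$$

The map $(Q,g)\mapsto\int(\int_\omega g)\,dQ$ is affine and lower semicontinuous in $Q$, and affine and continuous in $g\geq 0$ for the uniform norm. Apply Sion's minimax theorem on
$$\mathcal Q\times\{g\in C(X):g\ge0,\ \|g\|_q\le1\}.$$
It yields a single $Q\in\mathcal Q$ with $\int(\int_\omega g)\,dQ\le C_2\|y_1-y_0\|_{L^p(\kappa)}\|g\|_q$ for all nonnegative $g\in C(X)$. By duality, $\|i_Q\|_p\le C_2\|y_1-y_0\|_{L^p(\kappa)}$. Hence $S(\kappa)\le(C_2+L)\|y_1-y_0\|_{L^p(\kappa)}$, and Theorem 1 gives (a). ∎

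**Proof of Corollary 1.** For (a), couple $(x,y)\sim\kappa$ and $(x',y')\sim\kappa'$ optimally. Given these four points, draw incompressible flows from $x'$ to $x$, from $x$ to $y$, and from $y$ to $y'$, each conditioned on its endpoints. Run them in succession, for durations proportional to their values of $\mathcal E^{1/p}$. The result is incompressible, and these three values add. Using Theorem 5(a) for the first and last flows gives
$$A(\kappa')\le A(\kappa)+2CW_p(\kappa,\kappa').$$

For (b), draw $(y_0,u_0,y_1,u_1)$ from an optimal coupling of $\eta,\nu\in\Pi(\mu,\mu')$. Apply Theorem 5(a) on $Y$ and on $U$, and draw the two flows conditionally on their endpoints. The joint law stays in $\Pi(\mu,\mu')$, and its $W_p$-length is at most $(C+C')W_p(\eta,\nu)$, up to an arbitrarily small error. ∎
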